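# Learning the Truth from Unpaid Partisans with Binary Signals: Confidence One Half Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondents to a binary question often want the verdict to match their own opinion. I ask when a principal who cannot pay them, and knows nothing about their bias, can reach the true answer against a false majority. Opinions are conditionally independent binary signals. Each agent also has a confidence in her opinion, which carries no further information about the state. Agents know the distribution of types in each state, but need not share a prior.

If every confidence is at least one half, a single sequence of finite, neutral, anonymous, randomized mechanisms announces the true state with probability tending to one as the crowd grows, in every Bayes–Nash equilibrium. Under any lower floor on confidence, the worst-case equilibrium error of every finite mechanism is bounded away from zero, however large the crowd. The positive result cannot be extended to rationalizable play or to general signal structures. It is an existence theorem and gives no rate of convergence.

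## 1 Introduction

Suppose seventy percent of a panel endorses a claim. The claim may be true, or it may be the kind of claim that seventy percent endorse when it is false and ninety percent endorse when it is true. An outsider cannot tell these cases apart, but the panel can help. By asking respondents to predict one another's answers, Prelec, Seung and McCoy (2017) recover the truth even when most people are wrong.

Riley (n.d.) observed that methods of this kind are manipulable when respondents care about the conclusion. He asked how well one can do with *partisans*, who want their own opinion to prevail, if there are no payments, no knowledge of the crowd's bias, and no common prior. His test statistics overturn about a third of false majorities in simulations with 25 respondents and noisy predictions. Riley (2016) later found majority rule to be optimal within a class of dominance-solvable peer-prediction decision rules.

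I determine when the truth can be recovered in full. I allow every finite mechanism, let agents care about the verdict itself, and require accuracy in *every* Bayes–Nash equilibrium, including mixed and asymmetric ones. The last requirement is the hard one. A principal could ask everyone for the likelihoods and ignore a lone dissenter, but then any shared lie would also be an equilibrium.

The answer depends on whether partisans believe what they advocate. Call an agent *sincere* if she thinks her opinion at least as likely to be right as wrong. Assume that agents know the environment and that confidence reveals nothing about the state beyond the opinion itself. Then:

- If agents are sincere, one sequence of mechanisms finds the truth with probability tending to one, for all interior likelihoods (Theorem 1). The correct side may be an arbitrarily small fixed share of the crowd.
- If the floor on confidence is lowered by any amount, no sequence of finite mechanisms does so, even when agents share a prior (Theorem 2).

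I also show that two features of the positive result are necessary. Equilibrium cannot be replaced by rationalizability, the solution concept Riley uses (Proposition 1). Nor can confidence be allowed to carry arbitrary extra information about the state (Proposition 2).

### 1.1 Related Literature

**Inference from Peer Predictions.** Prelec (2004) rewards honest opinions with payments. Prelec, Seung and McCoy (2017) and Chen, Mueller-Frank and Pai (2026) identify the state from honestly reported beliefs about others. The model of partisans and the question studied here are due to Riley (n.d.). His incentive guarantees assume less about what agents know than mine, and his messages are much shorter.

**Information Elicitation with Interested Agents.** Gerardi, McLean and Postlewaite (2009) extract information from experts without transfers, using a known information structure. Schoenebeck and Tao (2021) and Deng, Tao and Wang (2024) give mechanisms that need no such knowledge. They seek the decision an informed majority would prefer, whereas the principal here must sometimes overrule a majority that wants the wrong answer. Kattwinkel et al. (2026) study two opposed agents whose sides and signal distribution are known to the principal. Here both are unknown, and either camp can pose as the other.

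**Implementation and Minimax Methods.** Splitting a decision into many rounds and fining the first deviation is the idea of Abreu and Matsushima (1992). It needs modification here, because fining one partisan rewards all her opponents. The restriction to finite mechanisms excludes the integer games criticized by Jackson (1992). Messages that describe distributions of messages are modeled on the universal type space of Mertens and Zamir (1985). Lemma 3 adapts the saddle-point method of critical point theory (Rabinowitz, 1986; see also Viterbo, 1992) to games between two teams. Von Stengel and Koller (1997) treat a team facing a single adversary.

## 2 Design Setting

The state is $\omega\in\{A,B\}$. Write $I_A=1$ and $I_B=0$. Each of $n$ agents privately holds an *opinion* $x\in\{a,b\}$ and a *confidence* $c\in[0,1]$. Types are independent given the state. The opinion is $a$ with probability $q_\omega$, where $0<q_B<q_A<1$. Given opinion $x$, confidence has a distribution $F_x$ that does not depend on the state. This corresponds to Riley's assumption on predictions.

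An *environment* is a tuple $E=(q_A,q_B,F_a,F_b)$. Agents know $E$ and the principal does not. An agent of type $(x,c)$ assigns probability $c$ to the state that matches her opinion. Conditional on each state, she has correct beliefs about the other agents' types. The holders of opinion $x$ form *camp* $x$.

**Definition 1 (Sincerity).** *An environment is sincere if $F_a$ and $F_b$ are supported on $[1/2,1]$.*

Confidences need not come from a common prior. If they come from a common prior $\lambda=\Pr(A)$, sincerity means
$$\lambda q_A\ge(1-\lambda)q_B,\qquad (1-\lambda)(1-q_B)\ge\lambda(1-q_A).$$
When $\lambda=1/2$ this holds for all likelihoods, so sincerity places no limit on the size of a false majority.

A *finite mechanism* has finite message sets $M_i$ and an outcome function $G:\prod_iM_i\to[0,1]$. The principal commits to announce $A$ with probability $G$. Camp $a$ maximizes the expectation of $G$ and camp $b$ minimizes it. There are no payments and no preference for honesty.

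**Definition 2 (Anonymity and Neutrality).** *A mechanism is anonymous if agents share a message set and $G$ is symmetric. It is neutral if some involution of that set, applied to all messages, turns $G$ into $1-G$.*

In a Bayes–Nash equilibrium, agents randomize independently and each type sends only best responses. Equilibria exist by Kakutani's theorem, applied to each agent's message distributions conditional on her opinion.

**Definition 3 (Error).** *The error of a strategy profile is $\max\{\mathrm E[1-G\mid A],\ \mathrm E[G\mid B]\}$. Its supremum over all equilibria in $E$ is $\operatorname{err}(G,E)$.*

For $0<s\le1/4$, let
$$Q_s=\{(q_A,q_B):\ q_B\ge s,\ \ q_A-q_B\ge s,\ \ q_A\le1-s\}.$$
Every admissible pair of likelihoods lies in some $Q_s$.

## 3 The Sincerity Threshold

**Theorem 1.** *There are finite, neutral, anonymous mechanisms $G_n$, one for each number of agents, such that for every $s\in(0,1/4]$,*
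$$\sup\{\operatorname{err}(G_n,E):\ E\text{ is sincere and }(q_A,q_B)\in Q_s\}\longrightarrow0.$$

The mechanisms do not depend on $s$.

**Theorem 2.** *For every $\lambda\in(0,1/2)$ there are two common-prior environments, with all confidences above $\lambda$, such that every finite mechanism for any number of agents has $\operatorname{err}\ge(1-2\lambda)/4$ in one of them.*

**Corollary.** *Let $\underline c\in[0,1]$. Some sequence of finite mechanisms has vanishing equilibrium error in every environment with confidences at least $\underline c$ if and only if $\underline c\ge1/2$.*

## 4 The Mechanism

The mechanism has two layers. A base rule lets each camp protect itself by describing what the other camp is saying. Repeating that rule with a small correction then makes all descriptions accurate.

Let $\Delta(Z)$ denote the probability measures on a compact metric space $Z$, with the weak topology, and let $[t]$ be the point mass at $t$. Call a function $\Gamma$ on $\Delta(Z)$ *smooth* if it is a $C^\infty$ function of finitely many integrals of continuous functions. Its *influence* is
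$$\Gamma'(\nu;m)=\frac{d}{d\tau}\,\Gamma\big((1-\tau)\nu+\tau[m]\big)\Big|_{\tau=0}.$$

### 4.1 Describing the Other Camp

List all monomials in $t_1,t_2,\dots$ as $f_4,f_5,\dots$, with repetitions allowed, so that $f_j$ involves only $t_1,\dots,t_{j-1}$. For a camp $x$, a pair $q\in[0,1]^2$ and a distribution $\sigma$ on $H=[0,1]^{\mathbb N}$, define the *description*
$$r^x(q,\sigma)=\Big(\mathbf 1\{x=a\},\ q_A,\ q_B,\ \int f_4\,d\sigma,\ \int f_5\,d\sigma,\ \dots\Big)\in H.$$
Truncating after $J\ge3$ coordinates defines $r^x(q,\sigma)\in X=[0,1]^J$ for $\sigma\in\Delta(X)$.

Suppose the camps send points of $X$ with distributions $\alpha$ and $\beta$, and $\hat q$ is an estimate of the likelihoods. The camps' *inaccuracies* are
$$d_a=\frac1{4J}\int|t-r^a(\hat q,\beta)|^2\,d\alpha(t),\qquad d_b=\frac1{4J}\int|t-r^b(\hat q,\alpha)|^2\,d\beta(t).\tag{1}$$
Both lie in $[0,1/4]$.

**Lemma 1 (Base Rule).** *For each $s\in(0,1/4]$ there are $J\ge3$, $\delta\in(0,s/6]$ and a smooth $g:\Delta(X)\to[0,1]$ with the following properties. Let $\alpha,\beta\in\Delta(X)$, $q\in Q_s$ and $\hat q\in[0,1]^2$, with $\|\hat q-q\|_\infty\le\delta$. Put $e_\omega=|I_\omega-g(q_\omega\alpha+(1-q_\omega)\beta)|$.*

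1. *If $d_b\le\delta$, then $e_B/q_B\le e_A/q_A$.*
2. *If $d_a\le\delta$, then $e_A/(1-q_A)\le e_B/(1-q_B)$.*
3. *If $d_a,d_b\le\delta$ and $|y-q_\omega|\le\delta$, then $g=I_\omega$ on a neighborhood of $y\alpha+(1-y)\beta$.*

Roughly, the rule finds one binary test that separates the two states for all descriptions at once. A randomly chosen agent's description then decides which result of the test means $A$. A sincere agent does not gain from reversing that choice, which is why the threshold is one half.

### 4.2 Making Descriptions Accurate

Fix $s$ and $\varepsilon\in(0,1/4]$. Take $J,\delta,g$ from Lemma 1, put $C=\delta^{-2}$, and let $K$ be large. A message is
$$m=(v,p,t^1,\dots,t^K)\in M=\{1,-1\}\times[0,1]\times X^K.$$
It consists of a vote ($v=1$ for $a$), a prediction of the vote share, and one description for each of $K$ rounds. All parts are sent at once.

Given $\nu\in\Delta(M)$, use the following notation.

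- $y$ is the share of votes for $a$.
- $\hat q_A$ and $\hat q_B$ are the mean predictions of the $a$-voters and the $b$-voters.
- $\nu^k$ is the distribution of $t^k$.
- $\alpha^k$ and $\beta^k$ are the distributions of $t^k$ among the $a$-voters and the $b$-voters.

Compute $d_a^k$ and $d_b^k$ from $(\hat q,\alpha^k,\beta^k)$ by (1), and set
$$z_x^k=(d_x^k)^2,\qquad z^k=z_a^k+z_b^k,\qquad S_k=\prod_{l<k}(1-z^l).$$
Think of $z_x^k$ as the chance that camp $x$ is caught in round $k$. Then $S_k$ is the chance that neither camp was caught earlier.

Let $N_\omega(r)$ be the set of $(y,\hat q)$ at sup-distance less than $r$ from $\{(q_\omega,q):q\in Q_s\}$. The sets $N_A(\delta)$ and $N_B(\delta)$ are disjoint, since a common point would have $s-2\delta<\hat q_A-\hat q_B<4\delta$. Choose smooth cutoffs $\chi_\omega:\mathbb R^3\to[0,1]$ that equal one on $N_\omega(\delta/2)$ and have support in $N_\omega(\delta)$. Define
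$$D_\omega^k=I_\omega-g(\nu^k)+C(z_b^k-z_a^k),\qquad \Phi(\nu)=\frac1K\sum_\omega\chi_\omega(y,\hat q)\sum_{k=1}^KS_kD_\omega^k.\tag{2}$$
Set $\Phi=0$ when $y\in\{0,1\}$. The cutoffs vanish near these values, so $\Phi$ is smooth. Until a camp is caught, $\Phi$ replaces the base rule by the answer of the camp that predicted the vote share correctly. It also fines the first camp caught.

**Lemma 2 (Small Correction).** *Uniformly in $\nu$ and $m$, we have $\Phi(\nu)=O(1/K)$ and $\Phi'(\nu;m)=O(K^{-1/2})$.*

The second bound is the reason for squaring the inaccuracies. It limits the gain from joining the other camp in order to get it caught.

Finally, let $\ell(u)=\sqrt{u^2+K^{-2}}+u/2$, a smoothed quantile loss (Koenker and Bassett, 1978). Define
$$\Gamma(\nu)=(1-3\varepsilon)\Big(\frac1K\sum_kg(\nu^k)+\Phi(\nu)\Big)+\varepsilon(1+y)-\frac{\varepsilon}{10}\int v\,\ell\big(v(y-p)\big)\,d\nu.\tag{3}$$
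On $[-1,1]$ we have $0\le\ell\le2$ and $|\ell'|\le3/2$. Hence $\Gamma\in[0,1]$ once $|\Phi|\le\varepsilon/2$.

With $n$ agents, restrict messages to a finite $1/n$-dense subset of $M$ and apply $\Gamma$ to their empirical distribution. The Appendix shows that, for large fixed $K$, the limiting equilibrium error is at most $3\varepsilon$ over sincere environments with likelihoods in $Q_s$.

## 5 Limits of the Result

The mechanism relies on agents anticipating each other's strategies. The next result shows that common belief in rationality alone is not enough.

**Proposition 1.** *There are two sincere common-prior environments such that every finite mechanism, for any $n$, has a profile of interim rationalizable strategies with error at least $1/50$ in one of them.*

The restriction on confidence also matters. Without it, no floor below certainty suffices.

**Proposition 2.** *Allow the distribution of confidence to depend on the state as well as the opinion. For every $\underline c\in(1/2,1)$ there are two common-prior environments, with at most three types and all confidences at least $\underline c$, such that every finite mechanism, for any $n$, has $\operatorname{err}\ge(1-\underline c)/4$ in one of them.*

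## 6 Conclusion

With binary signals and equilibrium play, a principal can overturn a false consensus of partisans without money or knowledge of their bias. Among floors on confidence, one half is exactly what she needs.

The mechanism is not a practical survey. Its base rule comes from a separation argument, its messages are long, and the proof does not bound the size of the crowd required. How short the messages can be, and how fast the error can fall, remain open.

## Appendix

**Proof of Lemma 1.**

*Step 1: a graph of descriptions.* Work first on $H$. Moments determine a measure on $H$, so $(x,q,\sigma)\mapsto r^x(q,\sigma)$ is a continuous injection of the compact set $\{a,b\}\times Q_s\times\Delta(H)$. It is therefore a homeomorphism onto a compact set $T\subset H$.

Form a directed multigraph on $\Delta(H)$ with one edge for each $t\in T$. The edge joins $\mu_A(t)$ and $\mu_B(t)$, as follows.

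| Label $t$ | $\mu_\omega(t)$ | Tail | Head | $\rho_t$ |
|---|---|---|---|---|
| $r^b(q,\sigma)$ | $q_\omega\sigma+(1-q_\omega)[t]$ | $\mu_B(t)$ | $\mu_A(t)$ | $q_B/q_A$ |
| $r^a(q,\sigma)$ | $q_\omega[t]+(1-q_\omega)\sigma$ | $\mu_A(t)$ | $\mu_B(t)$ | $(1-q_A)/(1-q_B)$ |

In both cases $\rho_t\le1-s$, and both ends of edge $t$ have an atom at $t$. If $\sigma=[t]$, the edge is a loop at $[t]$. Otherwise the head is obtained from the tail by multiplying the atom at $t$ by a factor in $(0,1)$ and renormalizing. Thus all vertices of a component have the same atoms, and every edge label in that component is one of them.

I claim that each component is a tree or a single directed cycle. A loop is alone in its component, since $[t]$ has only one atom. Now consider a cycle with distinct edges $t^1,\dots,t^k$, where $k\ge2$, ignoring directions. Going around it multiplies each atom $t^i$ by a factor different from one and changes nothing else. After renormalization, the result is the starting measure.

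Hence that measure is carried by $\{t^1,\dots,t^k\}$, and all $k$ factors are equal. The first fact shows that the component has no other edges. The second shows that all the edges point the same way around the cycle. This proves the claim.

*Step 2: a measurable rule.* For $h:\Delta(H)\to\mathbb R$, the errors at the two ends of edge $t$ are $1-h(\mu_A(t))$ and $h(\mu_B(t))$. Write $e^-(t)$ for the error at the tail and $e^+(t)$ for the error at the head. I construct a Borel $h$ with values in $[0,1]$ such that
$$e^-(t)\le\rho_t\min\{e^+(t),\,1-s\}\qquad\text{for all }t\in T.\tag{4}$$

On a component that is an odd cycle or a loop, each vertex is the tail of exactly one edge. Set $h=1$ there if that edge belongs to camp $a$, and $h=0$ otherwise. Then $e^-=0$, so (4) holds.

All other components are bipartite. For $\mu$ in such a component and $u\in T$, put $\varphi(u,\mu)=1$ if an undirected walk of even length joins $\mu$ to $\mu_A(u)$. Put $\varphi(u,\mu)=0$ if one of odd length does. For all remaining $u\in H$, put $\varphi(u,\mu)=1/2$. Define
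$$h(\mu)=\int\varphi(u,\mu)\,d\mu(u).$$
Along an edge $t$, we have $\varphi(u,\mu_A(t))=1-\varphi(u,\mu_B(t))$ for every $u$, and $\varphi(t,\mu_B(t))=0$. Let $w=\int\varphi(u,\mu_B(t))\,d\sigma(u)\in[0,1]$. For a camp $b$ edge,
$$(e^-,e^+)=(q_Bw,\ q_Aw).$$
For a camp $a$ edge,
$$(e^-,e^+)=\big((1-q_A)w,\ (1-q_B)w\big).$$
In both cases $e^-=\rho_te^+$ and $e^+\le1-s$, which gives (4).

The pairs of vertices joined by a walk of a given length form a compact set, as do the tails of each camp's edges. So the union of the odd cycles and loops is Borel, and $\varphi$ and $h$ are Borel.

*Step 3: a polynomial rule.* Put $\eta=s^2/4$. Write (4) as $L_j(h)\le0$ for $j\in T\times\{1,2\}$, with one inequality for each term of the minimum. Each $L_j$ is affine in $h$, and $j\mapsto L_j(h)$ is continuous when $h$ is.

Suppose no continuous $h:\Delta(H)\to[0,1]$ has $L_j(h)<\eta$ for all $j$. The Hahn–Banach and Riesz theorems then give a probability measure $\pi$ on $T\times\{1,2\}$ such that $\int L_j(h)\,d\pi\ge\eta$ for every continuous $[0,1]$-valued $h$. Consider the sum of the images of $\pi$ under $\mu_A$ and $\mu_B$. With respect to this measure, the Borel rule of Step 2 is an $L^1$ limit of continuous $[0,1]$-valued functions. Passing to the limit gives $0\ge\eta$, a contradiction.

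So some continuous rule has $\max_jL_j<\eta$. By Stone–Weierstrass, so does some polynomial $g_0$ in finitely many moments. Choose $J\ge3$ so that $g_0$ depends only on the first $J$ coordinates, and regard it as a function on $\Delta(X)$.

*Step 4: removing the tolerance.* Choose a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,s/2]$, is convex on $(-\infty,1-s]$, and satisfies $\psi(1-u)=1-\psi(u)$. For example, let $\psi'$ be a smooth density, symmetric about $1/2$, that is zero up to $s/2$, increases up to $s$, and is constant on $[s,1-s]$. Put $g=\psi\circ g_0$. The errors of $g$ are the images under $\psi$ of the errors of $g_0$.

Let $0<\rho\le1-s$ and $\bar u=\min\{u,1-s\}$. If $u'\le\rho\bar u+\eta$, convexity gives
$$\psi(u')\le\rho\,\psi(\bar u)+(1-\rho)\,\psi\Big(\frac{\eta}{1-\rho}\Big)\le\rho\,\psi(u),\tag{5}$$
because $\eta/(1-\rho)\le s/4$.

Let $e^0_\omega$ be the error of $g_0$ at $q_\omega\alpha+(1-q_\omega)\beta$. If $\hat q=q$ and $d_b=0$, these two measures are the projections to $X$ of the ends of a camp $b$ edge. (Extend $\alpha$ to $H$ by zeros.) Therefore
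$$e_B^0<(q_B/q_A)\min\{e_A^0,1-s\}+\eta.$$
By compactness and continuity, this inequality persists whenever $\|\hat q-q\|_\infty\le\delta$ and $d_b\le\delta$, provided $\delta$ is small. Then (5) proves part 1. Part 2 is symmetric.

If $\hat q=q$ and $d_a=d_b=0$, both inequalities hold, so $\max_\omega e^0_\omega\le\eta/s=s/4$. By compactness again, for small $\delta$ the error of $g_0$ is below $s/2$ at every measure covered by part 3. Since $\psi$ vanishes there, part 3 follows. ∎

**Proof of Lemma 2.** All implied constants are independent of $K$. Put $P_{kl}=\prod_{k<j<l}(1-z^j)$. Since $z^j\le1/8$, telescoping gives
$$\sum_kS_kz^k<1,\qquad\sum_{l>k}P_{kl}z^l<1.\tag{6}$$

It suffices to consider $(y,\hat q)\in N_\omega(\delta)$. There $y$ is bounded away from $0$ and $1$. So the influences of $\chi_\omega$, $d_a^k$, $d_b^k$ and $g(\nu^k)$ are uniformly bounded.

By Lemma 1(3), $I_\omega-g(\nu^k)$ and its influence vanish when $z^k\le\delta^2$. Hence $|D_\omega^k|\le2Cz^k$, and the influences of $D_\omega^k$ and $z^k$ are $O(\sqrt{z^k})$. By (6), $|\sum_kS_kD_\omega^k|\le2C$. This proves the first bound. It also shows that differentiating $\chi_\omega$ contributes $O(1/K)$ to the second.

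The influence of $\sum_kS_kD_\omega^k$ is
$$\sum_kS_k\Big((D_\omega^k)'-(z^k)'\sum_{l>k}P_{kl}D_\omega^l\Big).$$
The inner sum has absolute value at most $2C$, so the whole expression is $O(\sum_kS_k\sqrt{z^k})$. Cauchy–Schwarz and (6) give $\sum_kS_k\sqrt{z^k}\le\sqrt K$. Dividing by $K$ completes the proof. ∎

**Proof of Theorem 1.** Fix $s$ and $\varepsilon$, and take $K$ large in terms of these alone. Consider any sequence of equilibria of mechanism (3), with $n\to\infty$, in sincere environments with likelihoods $q^n\in Q_s$. I show that every limit point of their errors is at most $3\varepsilon$.

*Step 1: passing to the limit.* Let $\nu_x^n$ be the average over agents of their message distributions conditional on opinion $x$. Pass to a subsequence along which $q^n\to q$ and $\nu^n_x\to\nu_x$. Put
$$\nu_\omega=q_\omega\nu_a+(1-q_\omega)\nu_b.$$
Messages are independent given $\omega$. By Chebyshev's inequality, the finitely many empirical integrals on which $\Gamma$ depends converge in probability to their values under $\nu_\omega$. This remains true if one message is changed. In particular, the expected outcome in state $\omega$ tends to $\Gamma(\nu_\omega)$.

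Suppose one agent switches from $m_n$ to $m_n'$, where $m_n\to m$ and $m_n'\to m'$. By the mean value theorem and bounded convergence, $n$ times the change in the expected outcome in state $\omega$ tends to $\Gamma'(\nu_\omega;m')-\Gamma'(\nu_\omega;m)$.

Each $m\in\operatorname{supp}\nu_a$ is a limit of best responses of types $(a,c_n)$ with $c_n\ge1/2$. Each $m'\in M$ is a limit of available messages. Taking a convergent subsequence of $(c_n)$, we find a $c\ge1/2$, depending on $m$, such that
$$m\ \text{ maximizes }\ c\,\Gamma'(\nu_A;\cdot)+(1-c)\,\Gamma'(\nu_B;\cdot)\ \text{ over }M.\tag{7}$$
Likewise, each $m\in\operatorname{supp}\nu_b$ minimizes $c\,\Gamma'(\nu_B;\cdot)+(1-c)\,\Gamma'(\nu_A;\cdot)$ for some $c\ge1/2$.

*Step 2: votes are honest.* Change $v$ from $-1$ to $1$, keeping the rest of the message. The terms $g(\nu^k)$ are unaffected. The term $\varepsilon y$ raises the influence by $\varepsilon$. The loss term changes it by at most $(\varepsilon/10)(4+3/2)$, counting both the direct effect and the effect through $y$. The term $\Phi$ changes it by $O(K^{-1/2})$.

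For large $K$ the total is positive in both states, so both camps vote honestly. Thus $y=q_\omega$ under $\nu_\omega$. The quantities $\hat q$, $\alpha^k$, $\beta^k$, $z_x^k$ and $S_k$ are the same in both states.

*Step 3: predictions reveal the likelihoods.* Consider an $a$-voter with confidence $c\ge1/2$, and her expectation of $|y-p|+(y-p)/2$ as a function of $p$. Its slope is at most $-1/2$ below $q_A$ and equals $1/2$ above $q_A$. The smoothed loss differs from this loss by at most $1/K$. Comparing her prediction $p$ with $q_A$ in (7) and using Lemma 2 gives
$$\frac{\varepsilon}{10}\Big(\frac{|p-q_A|}2-\frac1K\Big)\le O(K^{-1/2}).$$
The same holds for $b$-voters and $q_B$. For large $K$, therefore, $\|\hat q-q\|_\infty<\delta/2$. So $\chi_\omega=1$ near $\nu_\omega$, and the other cutoff vanishes there.

*Step 4: each camp prefers not to be caught.* I prove by induction on $k$ that $z^k=0$. Suppose this holds in all earlier rounds, so that $S_k=1$. Put $R_\omega=\sum_{l>k}P_{kl}D_\omega^l$, evaluated at $\nu_\omega$.

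In state $\omega$, the term $g(\nu^k)$ in (3) cancels against the one in (2). Up to the factor $(1-3\varepsilon)/K$, the part of $\Gamma$ that depends on round $k$ is
$$-(C+R_\omega)z_a^k+(C-R_\omega)z_b^k.$$

An $a$-voter who replaces $t^k=t$ by $t'$ moves $\alpha^k$ in the direction $([t']-[t])/q_\omega$. Let $w_A,w_B$ sum to one and be proportional to $c/q_A$ and $(1-c)/q_B$. Put $R=w_AR_A+w_BR_B$. By (7), the derivative of
$$-(C+R)z_a^k+(C-R)z_b^k\tag{8}$$
with respect to $\alpha^k$ is nonpositive in every direction $[t']-[t]$.

I claim that $C+R>0$. Let $e_A^l,e_B^l$ be the errors of $g$ in round $l$. If $d_b^l\le\delta$, then Lemma 1(1) and $c\ge1/2$ give $w_Ae_A^l\ge w_Be_B^l$. If $d_b^l>\delta$, then $Cz_b^l>1\ge w_Be_B^l$. In both cases,
$$w_AD_A^l+w_BD_B^l=w_Ae_A^l-w_Be_B^l+C(z_b^l-z_a^l)\ge-Cz^l.$$
Now (6) gives $R>-C$, as claimed.

For a $b$-voter, the weights are proportional to $(1-c)/(1-q_A)$ and $c/(1-q_B)$. Lemma 1(2) gives $C-R>0$ in the same way.

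*Step 5: descriptions are accurate.* Drop the round index, and write $r^a=r^a(\hat q,\beta)$ and $r^b=r^b(\hat q,\alpha)$. Differentiating (8) shows that each $a$-voter's description maximizes over $t\in X$ a function of the form
$$-\gamma\,d_a\,|t-r^a|^2+\gamma'\sum_{i=4}^J\Big(\int(r_i^b-u_i)\,d\beta(u)\Big)f_i(t),\tag{9}$$
where $\gamma>0$ and $\gamma'\in\mathbb R$. The same holds with the camps exchanged.

Use downward induction on the coordinate $j$, starting at $J$. Suppose that for all $i>j$, we have $t_i=r_i^a$ almost surely under $\alpha$ and $t_i=r_i^b$ almost surely under $\beta$. In the sum in (9), the terms with $i>j$ then vanish. The terms with $i\le j$ do not involve $t_j$.

If $d_a>0$, optimality therefore forces $t_j=r_j^a$. If $d_a=0$, this equality already holds almost surely. The argument for camp $b$ is identical. Hence $d_a=d_b=0$, which completes the induction on $k$.

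Lemma 1(3) now gives $g(\nu_\omega^k)=I_\omega$ in every round, and $\Phi(\nu_\omega)=0$. By (3), $|\Gamma(\nu_\omega)-I_\omega|\le3\varepsilon$.

*Step 6: neutrality and a single sequence.* Let each agent send two messages, with empirical distributions $\nu$ and $\tilde\nu$. Use the outcome $\frac12(\Gamma(\nu)+1-\Gamma(\tilde\nu))$. Swapping the two messages shows that this mechanism is neutral.

Payoffs are additive, so each equilibrium induces an equilibrium of each half. The second half is the original game with states and opinions relabeled, and relabeling preserves sincerity and $Q_s$. Thus for all $n$ beyond some $N(s,\varepsilon)$, the error is at most $4\varepsilon$ in every sincere environment with likelihoods in $Q_s$.

For $j\ge4$, take $s=\varepsilon=1/j$ and choose strictly increasing $N_j\ge N(1/j,1/j)$. Use the $j$th mechanism when $N_j\le n<N_{j+1}$, and a fair coin when $n<N_4$. The sets $Q_{1/j}$ increase with $j$, so the theorem follows. ∎

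The impossibility proofs use the following tool. Take a finite mechanism and a common prior on finitely many types, each of positive probability. Let $\mathcal A\subset\mathbb R^d$ and $\mathcal B$ be the products of simplices that describe the two camps' strategies. Let $U(\alpha,\beta)$ be the ex-ante probability of announcing $A$.

A *reply* of camp $b$ is a continuous map
$$z\in\mathbb R^d\ \longmapsto\ (u(z),\beta(z))\in\mathbb R^d\times\mathcal B$$
for which $u(z)-z$ is bounded. Call $u(z)$ its input and $\beta(z)$ its output. Its *trace* is the compact set of pairs $(u(z),\beta(z))$ with $u(z)\in\mathcal A$. Replies of camp $a$ are defined symmetrically.

**Lemma 3 (Replies).**

1. *Take finitely many replies, possibly of different camps in different games. For each reply $j$, let $\Psi_j$ map the tuple of all outputs continuously into the strategy set of the camp that $j$ responds to. Then there are parameters $z_j$ at which every input equals the corresponding $\Psi_j$.*
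2. *If $U<\kappa$ at all equilibria, camp $b$ has a reply with $U<\kappa$ on its trace. If $U>\kappa$ at all equilibria, camp $a$ has a reply with $U>\kappa$ on its trace.*

**Proof.** The map $(z_j)_j\mapsto(z_j-u_j(z_j)+\Psi_j)_j$ is continuous and has bounded range. Brouwer's theorem gives a fixed point, which proves part 1. In particular, traces are nonempty.

For part 2, let $V$ be the infimum, over replies of camp $b$, of the maximum of $U$ on the trace. It suffices to show that some equilibrium has $U=V$.

Let $\Pi$ denote Euclidean projection. On $\mathcal A\times\mathcal B$, put
$$\alpha^*=\Pi_{\mathcal A}(\alpha+\nabla_\alpha U),\qquad\beta^*=\Pi_{\mathcal B}(\beta-\nabla_\beta U),\qquad W=|\alpha^*-\alpha|^2+|\beta^*-\beta|^2.$$
The function $U$ is affine in each type's strategy, so $W=0$ exactly at equilibria. The projection inequality gives
$$\nabla_\alpha U\cdot(\alpha^*-\alpha)+\nabla_\beta U\cdot(\beta-\beta^*)\ge W.\tag{10}$$

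For $(u,\beta)\in\mathbb R^d\times\mathcal B$, let $\alpha=\Pi_{\mathcal A}u$. For $0<\tau\le1$, define
$$\Theta(u,\beta)=\big(u+\tau(\alpha-\alpha^*),\ \beta+\tau(\beta^*-\beta)\big).$$
Composing a reply with $\Theta$ gives another reply. If $u\notin\mathcal A$, its image $u'$ satisfies $(u-\alpha)\cdot(u'-\alpha)\ge|u-\alpha|^2>0$, so $u'\notin\mathcal A$. Every point of the new trace therefore comes from the old trace. For small fixed $\tau$, (10) and Taylor's theorem give $U\circ\Theta\le U-\tau W/2$ at those points.

Suppose no equilibrium has $U=V$. By compactness there is $\gamma>0$ such that $W\ge\gamma$ wherever $|U-V|\le\gamma$. Take a reply whose maximum is below $V+\tau\gamma/4$. Composing it with $\Theta$ gives a reply whose maximum is below $V$, a contradiction. The statement for camp $a$ is symmetric. ∎

Below, $G$ is extended multilinearly to $\Sigma=\prod_i\Delta(M_i)$. If the camps use $\alpha,\beta\in\Sigma$, conditional independence makes the expected outcome in state $\omega$ equal to $G(q_\omega\alpha+(1-q_\omega)\beta)$. The *mirror* of an environment exchanges the names of the states and of the opinions.

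**Proof of Theorem 2.** Put $\theta=\lambda/(1-\lambda)<1$, and choose $k$ with $\theta^k\le1/4$. Let $E$ have prior $\Pr(A)=\lambda$ and likelihoods
$$q_B=1-\frac1{2k},\qquad q_A=1-\frac1{4k}.$$
Let $E'$ be its mirror. All confidences in both environments exceed $\lambda$.

Suppose the error is below $\eta$ in both. Then $U<\lambda+\eta$ at all equilibria of $E$. By Lemma 3(2), camp $b$ has a reply whose inputs $\sigma\in\Sigma$ and outputs $\gamma$ satisfy
$$G\big(q_B\sigma+(1-q_B)\gamma\big)\le\theta\Big(1-G\big(q_A\sigma+(1-q_A)\gamma\big)\Big)+\frac\eta{1-\lambda}.\tag{11}$$
In $E'$, camp $a$ has a reply that satisfies (11) with $1-G$ in place of $G$.

Take $2k$ copies of these replies, indexed by $h\in\{0,1\}$ and $0\le j<k$. Use the reply of camp $b$ when $h+j$ is even, and that of camp $a$ otherwise. From their outputs $\gamma_{hj}$, define
$$\mu_{00}=\mu_{10}=\frac1{2k}\sum_{h,j}\gamma_{hj},\qquad\sigma_{hj}=\frac{\mu_{hj}-(1-q_B)\gamma_{hj}}{q_B},\qquad\mu_{h,j+1}=q_A\sigma_{hj}+(1-q_A)\gamma_{hj}.$$
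The coefficient of $\gamma_{hj}$ in $\mu_{hj}$ is $(q_A/q_B)^j/(2k)\ge1-q_B$. By induction, every $\sigma_{hj}$ is a convex combination of the outputs, and so lies in $\Sigma$. Lemma 3(1) lets us take all the inputs equal to the $\sigma_{hj}$ at once.

Put $y_{hj}=G(\mu_{hj})$ when $h+j$ is even, and $y_{hj}=1-G(\mu_{hj})$ otherwise. Then (11) reads $y_{hj}\le\theta y_{h,j+1}+\eta/(1-\lambda)$. Iterating gives
$$1=y_{00}+y_{10}\le2\theta^k+\frac{2\eta}{1-2\lambda}.$$
Hence $\eta\ge(1-2\lambda)/4$. ∎

**Proof of Proposition 1.** Let $E$ have prior $\Pr(A)=2/5$ and $(q_A,q_B)=(4/5,1/2)$, and let $E'$ be its mirror. The confidences are $16/31$ and $15/19$, so both environments are sincere. Suppose every rationalizable profile has error at most $\eta$ in both.

Fix a rationalizable pure strategy $\beta$ for camp $b$ in $E$, and take a pure maximizer of $U(\cdot,\beta)$. Each component of the maximizer is a best response to its other components together with $\beta$. No round of deletion removes any of them, so the maximizer is rationalizable. Therefore $U(\sigma,\beta)\le2/5+\eta$ for all $\sigma\in\Sigma$. Choose $\alpha$ for camp $a$ in $E'$ in the same way.

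Put $\phi(y)=G(y\alpha+(1-y)\beta)$. For $y\le1/2$, taking $\sigma=2y\alpha+(1-2y)\beta$, and arguing symmetrically in $E'$, gives
$$\phi(y)\le\tfrac23\big(1-\phi(8y/5)\big)+\tfrac53\eta,\qquad1-\phi(1-y)\le\tfrac23\,\phi(1-8y/5)+\tfrac53\eta.$$
Use the first inequality at $y=1/2$ and the second at $y=1/5$. This gives $\phi(1/2)\le(4+25\eta)/9$. The opposite order gives the same bound for $1-\phi(1/2)$. Adding the two bounds yields $\eta\ge1/50$. ∎

**Proof of Proposition 2.** Put $\kappa=1-\underline c$. Let $E$ have prior $\Pr(A)=\kappa/4$ and $(q_A,q_B)=(1-\xi,\xi)$. Take $\xi>0$ small enough that both confidences are at least $\underline c$.

Let $E'$ have prior $\Pr(A)=\kappa$. Each agent independently learns the state with probability $\xi$ and adopts the matching opinion. Otherwise she learns nothing, and holds opinion $b$ with confidence $\underline c$.

Suppose the error is below $\eta$ in both. Lemma 3(2) gives a reply of camp $b$ in $E$ with $U<\kappa/4+\eta$, whose output I call $\beta$. It also gives a reply of camp $a$ in $E'$ with $U>\kappa-\eta$, whose output I call $\alpha$.

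By Lemma 3(1), we can arrange two things at once. The first reply responds to $\alpha$. The second responds to the strategy in which informed members of camp $b$ play $\alpha$ and uninformed members play $\beta$.

The message distribution is then $\mu=\xi\alpha+(1-\xi)\beta$ in state $B$ of $E$ and in both states of $E'$. Hence
$$(1-\kappa/4)\,G(\mu)<\kappa/4+\eta,\qquad G(\mu)>\kappa-\eta.$$
Since $\kappa<1/2$, these inequalities imply $\eta>5\kappa/16>\kappa/4$. ∎

## Bibliography

Abreu, D. and Matsushima, H. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica 60*, 993–1008.

Chen, Y.-C., Mueller-Frank, M., and Pai, M. M. 2026. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

Deng, X., Tao, B., and Wang, Y. 2024. Aggregation of antagonistic contingent preferences: When is it possible? arXiv:2410.08127.

Gerardi, D., McLean, R., and Postlewaite, A. 2009. Aggregation of expert opinions. *Games and Economic Behavior 65*, 339–371.

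Jackson, M. O. 1992. Implementation in undominated strategies: A look at bounded mechanisms. *Review of Economic Studies 59*, 757–775.

Kattwinkel, D., Niemeyer, A., Preusser, J., and Winter, A. 2026. Eliciting information from opposing factions. arXiv:2205.10910.

Koenker, R. and Bassett, G. 1978. Regression quantiles. *Econometrica 46*, 33–50.

Mertens, J.-F. and Zamir, S. 1985. Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory 14*, 1–29.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306*, 462–466.

Prelec, D., Seung, H. S., and McCoy, J. 2017. A solution to the single-question crowd wisdom problem. *Nature 541*, 532–535.

Rabinowitz, P. H. 1986. *Minimax Methods in Critical Point Theory with Applications to Differential Equations.* American Mathematical Society.

Riley, B. n.d. Incentive-compatible inference from subjective opinions without common belief systems. Manuscript, University of Illinois at Urbana-Champaign.

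Riley, B. 2016. *Essays in Information Elicitation and Market Design.* Ph.D. thesis, University of Illinois at Urbana-Champaign.

Schoenebeck, G. and Tao, B. 2021. Wisdom of the crowd voting: Truthful aggregation of voter information and preferences. In *Advances in Neural Information Processing Systems 34*.

Viterbo, C. 1992. Symplectic topology as the geometry of generating functions. *Mathematische Annalen 292*, 685–710.

von Stengel, B. and Koller, D. 1997. Team-maxmin equilibria. *Games and Economic Behavior 21*, 309–321.
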